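# Hierarchical Hubbing Is a Sublogarithmic Approximation for Every Undirected H-tope

Claude

*Autonomous unpublished manuscript*

We study robust network design when the valid demands are those routable in an undirected capacitated graph $H$ on $n$ nodes. Olver and Shepherd introduced these universes, called $H$-topes, and gave a constant factor approximation when $H$ embeds into random trees with constant distortion. For general $H$, only the logarithmic guarantee that holds for all universes was known. We give a randomized $O(\sqrt{\log n}\,(\log\log n)^2)$-approximation for every undirected $H$ and every undirected network. The ratio is $O(\log\Delta+\log\log n)$ when the terminal distances have aspect ratio $\Delta$.

Both algorithms return a single hub tree, and both guarantees hold against the best multipath solution. We also show that hub trees can lose a factor of $\Omega(\log\log n)$. As an application, in every undirected graph, oblivious routing by a distribution over trees is within a factor of $O(\sqrt{\log n}\,(\log\log n)^2)$ of that graph's best oblivious routing.

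*Keywords:* robust network design; hierarchical hubbing; oblivious routing

## 1. Introduction

In *robust network design* (RND), introduced by Ben-Ameur and Kerivin [6], we are given a network $G$ and a universe of demand matrices. We fix one path for each pair of terminals, and then buy enough capacity to carry any matrix of the universe along these paths. Tree embeddings give a logarithmic approximation (an observation of Gupta; see [12]). Olver and Shepherd [20], using a result of Andrews [2], showed that for general universes a polylogarithmic loss is unavoidable under a standard complexity assumption.

The same paper proposed a natural class of universes. The *$H$-tope* consists of all demands routable in a capacitated graph $H$. The task is then to reserve a virtual network in $G$ that can carry whatever $H$ can carry. A star $H$ gives the virtual private network (VPN) problem. When $H$ is a tree, Olver and Shepherd obtain an 8-approximation by *hierarchical hubbing*, which routes all traffic along a tree of hubs placed in $G$. They also obtain a constant factor when $H$ embeds into random trees with constant distortion. This covers outerplanar graphs [14] and graphs of bounded pathwidth [18], but not all series-parallel graphs.

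Their analysis compares the algorithm with *dynamic* routing, in which paths may change with the demand. For general $H$, no such comparison can give a sublogarithmic ratio. If $G=H$ is a grid, the lower bound for oblivious routing [5] yields costs for which oblivious routing is $\Omega(\log n)$ times more expensive than dynamic routing.

We compare instead with $\mathrm{OPT}_{\mathrm{MP}}$, the cost of the best *multipath* oblivious solution, in which each pair fixes a unit flow. This is at most the single-path optimum $\mathrm{OPT}$. Throughout, $G$ and $H$ are undirected, and $n$ counts all nodes of $H$, whether or not they are terminals.

**Theorem 1.** *For every $G$ and $H$, a randomized polynomial-time algorithm finds a hierarchical hubbing solution of expected cost $O(\sqrt{\log n}\,(\log\log n)^2)\cdot\mathrm{OPT}_{\mathrm{MP}}$.*

Let $\Delta$ be the ratio of the largest to the smallest positive distance between terminals in $G$.

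**Theorem 2.** *For every $G$ and $H$, a randomized polynomial-time algorithm finds a hierarchical hubbing solution of expected cost $O(\log\Delta+\log\log n)\cdot\mathrm{OPT}_{\mathrm{MP}}$.*

For the VPN problem, a single hub is optimal [13]. For general $H$, even an approximate version of this fails.

**Theorem 3.** *There are instances with arbitrarily large $n$ and $\Delta=O(\log\log n)$ in which every hierarchical hubbing solution costs $\Omega(\log\log n)\cdot\mathrm{OPT}$.*

So for networks of polylogarithmic aspect ratio, the worst-case loss of hubbing is $\Theta(\log\log n)$. We do not settle whether some other kind of routing gives a constant factor approximation.

We prove Theorem 3 in §2, Theorem 2 in §3, and Theorem 1 in §4. The application to oblivious routing is in §5.

**Other related work.** Hubbing with a freely chosen tree was studied by Fréchette et al. [11] and Olver [19]. The multipath problem is a linear program [6], as is optimal oblivious routing for congestion [4]. Räcke [22] (see also [1]) showed that distributions over trees achieve the optimal *worst-case* competitive ratio $O(\log n)$. Our comparison is made instance by instance.

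We borrow several techniques:

- the random partitions of Calinescu et al. [8];
- correlated sampling [7, 16];
- the telescoping of volume ratios of Fakcharoenphol et al. [10];
- the separate treatment of scales with fast and slow volume growth, as in measured descent [17].

The straightening of paths in §4.2 is in the spirit of multiscale decompositions of rectifiable curves [15]. The lower bound combines the homology covers of Arzhantseva et al. [3], the $T$-joins used in [13], and a cycle argument like that of Rabinovich and Raz [21].

### 1.1. Model and definitions

The network $G=(V,E)$ is connected and has costs $c(e)>0$. Edges of cost zero have been contracted, so several terminals may sit at one vertex. The graph $H$ has node set $X$, capacities $u$, and terminals $W\subseteq X$. Its $H$-tope $\mathcal U_H$ is the set of demands between terminals that are fractionally routable in $H$. A routing costs $\sum_e c(e)\,\mathrm{cap}(e)$, where $\mathrm{cap}(e)$ is the largest load that a demand in $\mathcal U_H$ places on $e$.

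**The linear program.** By duality for multicommodity flow,

$$\mathrm{OPT}_{\mathrm{MP}}=\min\ \sum_{e\in E}c(e)\sum_{ab\in E(H)}u(ab)\,\ell_e(a,b).$$

Here each $\ell_e$ is a semimetric on $X$, and for all $i,j\in W$ the capacities $(\ell_e(i,j))_{e\in E}$ must support a unit $i$–$j$ flow in $G$. Fix an optimal solution, and put

$$D(a,b)=\sum_e c(e)\,\ell_e(a,b).$$

We regard each edge $e$ as a segment of length $c(e)$. Let $\mu_{ab}$ be the measure on the points of $G$ with density $\ell_e(a,b)$ on $e$. Then:

- **(P1)** $\mu_{ab}$ has total mass $D(a,b)$, and $\mu_{ac}\le\mu_{ab}+\mu_{bc}$.
- **(P2)** For $i,j\in W$ there is a random simple $i$–$j$ path whose expected length inside any set $Y$ is at most $\mu_{ij}(Y)$.

To measure distances from nonterminals, add them to $G$ and join every two nodes $a,b$ by an auxiliary segment of length $D(a,b)$. Let $d$ be the resulting distance. By (P2), distances between points of $G$ are unchanged. Also $d\le D$ on $X$. We write $\tau(a)=\min_{i\in W}D(a,i)$.

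**Hub trees.** A *hub tree* $T$ is a tree whose vertices are placed at points of $G$. Each node of $H$ is assigned to a vertex of $T$, and a terminal must be assigned to a vertex placed at its own location. Tree edges are realized by shortest paths. In the associated *hierarchical hubbing solution*, each pair of terminals uses the walk that realizes its tree path. Let $d_T(a,b)$ be the length of the tree path between $a$ and $b$.

The demand across a tree edge is at most the capacity of the corresponding cut in $H$. So the solution costs at most $\sum_{ab}u(ab)\,d_T(a,b)$. Hubs inside an edge of $G$ can be moved to its ends by a common uniform threshold, without increasing expected distances. For an approximation ratio $\alpha$, it therefore suffices to sample a hub tree with

$$\mathbb E\,d_T(a,b)\le\alpha\,D(a,b)\qquad\text{for all }a,b\in X.\tag{1}$$

## 2. A lower bound for hierarchical hubbing

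*Proof of Theorem 3.* Let $G$ be a 4-regular graph of girth at least $g$ and diameter at most $g$. Such graphs exist [9], and they have $2^{\Theta(g)}$ vertices. Give all edges unit cost and fix a vertex $r$.

The nodes of $H$ are the pairs $(v,S)$, where $v\in V$ and $S\subseteq E$ has odd degree exactly at the vertices of $\{r\}\triangle\{v\}$. Each node $(v,S)$ is a terminal located at $v$. For each edge $vw$ of $G$, join $(v,S)$ to $(w,S\triangle\{vw\})$ with unit capacity. Then $H$ has $2n$ edges, $\log\log n=\Theta(g)$, and $\Delta\le g$.

Route the pair $(v,S),(w,S')$ on a $v$–$w$ path inside $S\triangle S'$, which exists by parity. Every pair that uses $e$ is separated by the cut $\{(v,S):e\in S\}$. Each edge of $H$ lies in exactly one of these cuts, so $\mathrm{OPT}\le 2n$.

Now take any hub tree. Call an edge of $H$ *short* if the walk between its ends uses at most $g-2$ distinct edges of $G$. These edges, together with the corresponding edge $vw$ of $G$, form a forest. So the walk is homotopic to $vw$.

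Suppose the short edges contain a cycle. Concatenating their walks gives the image of a closed walk in a tree, which is null-homotopic. But this walk is homotopic to the projection of the cycle to $G$. The projection is a closed walk that never backtracks, so it is not null-homotopic, a contradiction.

Hence more than $n$ edges of $H$ are not short. One unit of demand on every edge of $H$ is a valid demand, so the solution costs at least $n(g-1)$. ∎

## 3. Networks of small aspect ratio

### 3.1. Tools

We use three standard facts.

*Random partitions* [8, 10]. Given a semimetric $\rho$ on at most $n$ points and a bound $\Lambda>0$, one can sample a partition into parts of diameter at most $\Lambda$ that separates each pair $a,b$ with probability $O(\log n)\,\rho(a,b)/\Lambda$.

*Correlated sampling.* Let the points of a measure space arrive over time as a Poisson process. Two sets $A,B$ of finite positive measure have different first arrivals with probability $|A\triangle B|/|A\cup B|$. For finitely many sets, this needs only one exponential clock for each nonempty cell of their Venn diagram.

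*Telescoping.* If $F$ is positive, bounded and nondecreasing, and $t\ge0$, then over any interval

$$\int\frac{F(s)-F(s-t)}{F(s)}\,ds\le\int\ln\frac{F(s)}{F(s-t)}\,ds\le t\ln\frac{\sup F}{\inf F}.\tag{2}$$

We sample from the following sets. Given a terminal $o$ and a number $\kappa>0$, attach a new pendant segment $I$ of length $\kappa$ at $o$, and define

$$M_a=\{(p,\theta):p\in e\in E,\ 0\le\theta<\ell_e(a,o)\}\ \cup\ \big(I\times[0,1)\big).$$

Then $|M_a|=D(a,o)+\kappa$. The part of $M_a\triangle M_b$ that lies over a set $Y$ has measure at most $\mu_{ab}(Y)$.

**Lemma 1.** *If $\tau(a)\le r_1\le r_2\le\kappa$, then*

$$|\{(p,\theta)\in M_a:r_1\le d(a,p)\le r_2\}|\ge r_2-r_1-\tau(a).$$

*Proof.* Let $i$ be a terminal with $D(a,i)=\tau(a)$. Follow the random path of (P2) from $i$ to $o$, and then follow $I$. Along the way, $d(a,\cdot)$ goes from at most $r_1$ to at least $r_2$. So $M_i$ has measure at least $r_2-r_1$ over the stated region. Finally, $|M_i\setminus M_a|\le\tau(a)$. ∎

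### 3.2. Proof of Theorem 2

Scale the costs so that the smallest positive terminal distance is 1, and let $J=\lceil\log_2\Delta\rceil$. We build nested partitions of $X$. Level $J+2$ is $\{X\}$. Level $J+1$ is a random partition into parts of $D$-diameter at most $\Delta\log n$. It separates $a,b$ with probability $O(D(a,b)/\Delta)$.

In each part of level $J+1$ that contains a terminal, fix such a terminal $o$, and define the sets $M_a$ with $\kappa=4\Delta$. Let

$$A_a(r)=\{(p,\theta)\in M_a:d(a,p)\le r\}\ \cup\ [0,2\tau(a)),$$

where the last interval lies in a separate copy of the real line. By Lemma 1, $|A_a(r)|\ge r$ for $r\le\kappa$.

For $j=J,\dots,-3$, choose $r_j$ uniformly in $[2^j,2^{j+1}]$. Obtain level $j$ by refining level $j+1$ according to the first arrival in $A_a(r_j)$. Terminals have $\tau=0$, so two terminals in one part of level $j$ are within distance $2^{j+2}$. At level $-3$ they share a location.

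For every part that contains a terminal, place a hub at one of its terminals and join it to the hub of the parent part. Assign each node to the hub of the lowest such part containing it. If $a,b$ are first separated at level $j$, then $d_T(a,b)=O(2^j)$. If they are never separated, then $d_T(a,b)=0$.

Suppose $a,b$ lie in the same part of level $J+1$, and that this part contains a terminal. Write $D=D(a,b)$ and

$$F(r)=\tfrac18+|\{(p,\theta)\in M_a\cap M_b:\min(d(a,p),d(b,p))\le r\}|.$$

For $1/8\le r\le\kappa$,

$$|A_a(r)\triangle A_b(r)|\le3D+F(r)-F(r-D),\qquad|A_a(r)\cup A_b(r)|\ge\max(r,F(r)/2).$$

Using (2),

$$\sum_{j=-3}^J2^j\Pr[\text{first arrivals differ at level }j]\le3D(J+4)+2\int_{1/8}^{\kappa}\frac{F(r)-F(r-D)}{F(r)}\,dr=O(\log\Delta+\log\log n)\,D.$$

This proves (1) with the required $\alpha$. ∎

## 4. General networks

### 4.1. Overview of the analysis

The tree of §3 may pay for a pair at every scale, even when $G=H$ is a path. To avoid this, we put long, nearly straight curves into the tree, and call them *spines*. A node stays attached to a spine while it is close to it, relative to the current scale. Nodes can be separated only when one of them leaves.

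The spines come from the flows of the linear program. Where volume grows slowly, a small family of curves passes near enough of the mass of these flows. At each scale we define lengths $z_R(a,b)$. Apart from some easily bounded terms, they count a point of $\mu_{ab}$ only if $a$ or $b$ is about as close to one of the curves as to that point.

We then show two things. These lengths suffice to partition the nodes (Lemmas 3 and 4). And a node near one of the curves changes spine only a few times (Lemma 6).

Adding isolated nodes to $H$ if necessary, we assume $n\ge1024$. Put

$$L=\lceil\log_2n\rceil,\qquad\lambda=\log_2L.$$

A *scale* is a power of two.

### 4.2. Straightening a path

An *$\varepsilon$-chain* is a sequence $x_0,\dots,x_m$ of points of $G$ with consecutive distances at most $\varepsilon$. Its *length* is defined to be $m\varepsilon$. It is *straight* if

$$(j-i)\varepsilon\le2d(x_i,x_j)+5\varepsilon\qquad\text{for all }i<j.$$

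**Lemma 2.** *Let $Q$ be a simple path of length at most $\Lambda\delta$ whose ends are at distance $\delta$. Let $0<\varepsilon\le\delta/100$ and $K=8000\Lambda^2$. There are a family of straight $\varepsilon$-chains, called the* arcs *of $Q$, and a closed set $S(Q)\subseteq Q$ of length at least $\delta/4$, with these properties.*

*(a) Every ball of radius $r$ contains length at most $20\Lambda r$ of $S(Q)$.*

*(b) For $x\in S(Q)$ and $r\ge\varepsilon$, at most $Kr/\varepsilon$ points of arcs, counted with multiplicity, are at distance less than $r$ from $x$.*

*(c) For $x\in S(Q)$ there are arcs $A_1,\dots,A_g$ with $g\le\log_2(8\Lambda)$, $\operatorname{len}(A_g)\ge\delta$, and*

$$d(x,A_l)\le\varepsilon+2\sum_{l'<l}\operatorname{len}(A_{l'})\qquad\text{for all }l.$$

*Proof.* Charge 1 per unit length on $Q$ and $10\Lambda$ per unit length elsewhere. Let $Q'$ be a cheapest path between the ends of $Q$. It has length at most $\Lambda\delta$, of which at most $\delta/10$ lies outside $Q$. Each of its subpaths is at most $10\Lambda$ times as long as the distance between its ends. So (a) holds for all of $Q'$.

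Cut $Q'$ into $m\le2\Lambda\delta/\varepsilon$ *original steps* of length $\varepsilon$, the last possibly shorter. This gives a chain. Call a block $x_i,\dots,x_j$ of the current chain *slack* if $j-i\ge2q$, where $q=\max(1,\lceil d(x_i,x_j)/\varepsilon\rceil)$. While a slack block exists, replace an inclusion-minimal one by $q$ steps along a shortest path.

The arcs are the removed blocks and the final chain. A block that is not slack has fewer than $2d(x_i,x_j)/\varepsilon+2$ steps. Dropping the last step of a minimal slack block leaves a block that is not slack. So all arcs are straight. Each replacement saves at least half of the steps it removes. Hence the arcs have at most $2m$ steps, and at most $4m$ points, in total.

Give each step of the final chain depth 0 and weight 1, and undo the replacements in reverse order. When a block is restored, its steps share equally the total weight of the steps that had replaced it. Their depth is one more than the least depth among those steps. By induction, a step of depth $k$ has weight at most $2^{-k}$.

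The original steps have total weight at least $\delta/\varepsilon$. Those of depth at least $\log_2(4\Lambda)$ have total weight at most $\delta/(2\varepsilon)$. So at least $\delta/(2\varepsilon)$ original steps have smaller depth. Call them *shallow*.

A point $x$ on a shallow step satisfies (c). Start with the arc containing that step. Repeatedly pass to the arc containing a replacing step of least depth, until the final chain is reached.

Finally, consider the points that violate (b). By the Vitali covering lemma, they are covered by the fivefold dilations of disjoint violating balls. The radii of these balls sum to at most $4m\varepsilon/K\le8\Lambda\delta/K$. By (a), the dilations contain length at most $800\Lambda^2\delta/K=\delta/10$ of $Q'$.

Let $S(Q)$ consist of the points of $Q$ that lie on shallow steps and satisfy (b). Its length is at least $\delta/2-\varepsilon-\delta/10-\delta/10\ge\delta/4$. ∎

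### 4.3. Selected curves and lengths

Fix a scale $R$, and write $B_D$ for closed balls in $(X,D)$. Call a node $a$ *crowded* if

$$|B_D(a,L^3R)|>2^{\sqrt L}\,|B_D(a,R/100)|.$$

Summed over all scales, the logarithms of these volume ratios total $O(\lambda L)$. Hence

$$\text{each node is crowded at }O(\lambda\sqrt L)\text{ scales.}\tag{3}$$

Among the uncrowded nodes with $\tau\le R/100$, choose a maximal set with pairwise $D$-distances greater than $R/50$. Replace each chosen node by a $D$-nearest terminal, and call these terminals *anchors*. Every uncrowded node with $\tau\le R/100$ is within $D$-distance $0.03R$ of an anchor. Moreover,

$$\text{at most }2^{\sqrt L}\text{ anchors lie within }D\text{-distance }3L^2R\text{ of any node.}\tag{4}$$

Indeed, the corresponding chosen nodes have disjoint balls of radius $R/100$. All these balls lie within $L^3R$ of the chosen node whose ball is smallest, and that node is uncrowded.

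Consider an ordered pair of anchors $i,j$ with $d(i,j)\ge0.9R$ and $D(i,j)\le LR$. Take the random path of (P2), and stop it when it first reaches distance $0.9R$ from $i$. With probability at least $1/2$, the resulting path $Q$ has length at most $2LR$. In that case apply Lemma 2 with $\Lambda=3L$ and $\varepsilon=R/n^2$. Otherwise put $S(Q)=\emptyset$. From now on, $K$ is the constant of Lemma 2 for $\Lambda=3L$.

Let $N=18000L^2$. We *select* $O(NL)$ outcomes $Q$ so that the following holds for every open ball centered at a node:

$$\text{if }S(Q)\text{ meets the ball with probability above }1/N,\text{ then some selected }S(Q)\text{ meets it.}\tag{5}$$

The balls around one node are nested, and $Q$ has finitely many outcomes. So (5) amounts to hitting at most $n$ events, each of probability above $1/N$. The greedy algorithm does this.

Let $\sigma_R(a)$ be the distance from $a$ to the union of the selected sets $S(Q)$, over all pairs whose two anchors are within $D$-distance $LR$ of $a$. It is infinite if there are none. Define

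$$y_R(a,b)=D(a,b)\,\mathbf 1_{a\text{ crowded}}+\mu_{ab}\big(\{p:\tfrac13\min(\sigma_R(a),R)\le d(a,p)\le2R\}\big),$$

$$z_R(a,b)=\begin{cases}0&\text{if }D(a,b)<R/n^2,\\ D(a,b)/L+y_R(a,b)+y_R(b,a)&\text{if }R/n^2\le D(a,b)\le R/100,\\ D(a,b)&\text{if }D(a,b)>R/100.\end{cases}$$

**Lemma 3.** *Let $a_0,\dots,a_m$ be distinct nodes with $\tau(a_0),\tau(a_m)\le R/1000$ and $d(a_0,a_m)\ge R$. Define*

$$w_R(a,b)=z_R(a,b)+D(a,b)\,\mathbf 1_{\tau(a)\text{ or }\tau(b)\text{ lies in }[R/1000,\,R]}.$$

*Then $\sum_kw_R(a_k,a_{k+1})\ge R/1000$.*

*Proof.* Suppose not. Then every step has $D$-length at most $R/100$. The steps with $D<R/n^2$, which we call *tiny*, have total $D$-length below $R/n$. The last term of $w_R$ then forces $\tau(a_k)\le0.003R$ for all $k$.

Truncate the sequence when it first reaches distance at least $R$ from $a_0$. All remaining nodes are within $1.01R$ of $a_0$. The total $D$-length is at most $LR/1000+R/n$. The steps that touch a crowded node have total $D$-length at most $0.002R$.

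Keep only the portion between the first and last uncrowded nodes. Let $i,j$ be anchors within $D$-distance $0.03R$ of its two ends. Then $d(i,j)\ge0.9R$ and $D(i,j)\le LR$. Both anchors are within $D$-distance $LR$ of every retained node.

Let $\nu(Y)$ be the expected length of $S(Q)\cap Y$ for this pair. Then $\nu\le\mu_{ij}$, and $\nu$ has total mass at least $0.9R/8>0.11R$. Its support lies within distance $2R$ of every retained node.

Let $U$ be the union of the open balls of radii $r_k=\frac13\min(\sigma_R(a_k),R)$ around the retained nodes. Choose a disjoint subfamily whose threefold dilations cover $U$. Joining consecutive nodes by geodesics gives a curve of length at most $LR$. This curve visits the center of each ball and also leaves that ball. So the chosen radii sum to at most $LR$.

A dilated ball misses all the sets selected for $i,j$, because $3r_k\le\sigma_R(a_k)$. By (5) and Lemma 2(a), its $\nu$-mass is at most $180Lr_k/N$. Thus $\nu(U)\le0.01R$, and $\mu_{ij}$ has mass at least $0.1R$ on $\operatorname{supp}(\nu)\setminus U$.

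Now bound $\mu_{ij}$ by (P1) along the sequence. The two connections to the anchors account for at most $0.06R$ of this mass, and the tiny steps for at most $0.001R$. For every other step, all of its mass on $\operatorname{supp}(\nu)\setminus U$ is counted in $y_R(a_k,a_{k+1})$. The sum is therefore at least $0.039R$, a contradiction. ∎

### 4.4. Partitioning at one scale

Call a node *active* at scale $R$ if $\tau(a)\le2^{-20}R$. Put $\eta=R/1024$. Let $\zeta_R$ be $2^{22}$ times the shortest-path semimetric on $X$ with lengths $w_\eta$. By Lemma 3, active nodes $a,b$ with $d(a,b)\ge\eta$ have $\zeta_R(a,b)\ge4R$.

For an active node $a$ and a point $p$, define

$$\delta_R(a,p)=\min_{b\text{ active}}\big(\zeta_R(a,b)+d(b,p)\big).$$

This approximates $d(a,p)$, but it varies only with $\zeta_R$:

$$\min(d(a,p)-\eta,\,4R)\le\delta_R(a,p)\le d(a,p),\qquad|\delta_R(a,p)-\delta_R(b,p)|\le\zeta_R(a,b).\tag{6}$$

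Let $Y_R(a)=\{p:R/100\le d(a,p)\le7R/100\}$.

**Lemma 4.** *One can sample a partition $\mathcal P_R$ of the active nodes, and a terminal $q$ for each part, such that every member $a$ of the part has $d(a,q)\le R/4$ and $D(a,q)\le2L^2R$. Each pair $a,b$ is separated with probability*

$$O\!\left(\frac{\lambda\,\zeta_R(a,b)+\mu_{ab}(Y_R(a)\cup Y_R(b))}{R}\right).$$

*Proof.* Write $\zeta=\zeta_R(a,b)$ and $\rho=R/100$. First take a random partition into parts of $\zeta_R$-diameter at most $LR$. It separates $a,b$ with probability $O(\zeta/R)$. Since $w_\eta\ge D/L$ except on tiny steps, each part has $D$-diameter at most $L^2R+R/n$.

In each part, let $o$ be a terminal $D$-nearest to some member, and define the sets $M_a$ with $\kappa=R$. Then $|M_a|\le3L^2R$. Choose $r$ uniformly in $[\rho,2\rho]$, and refine the part according to the first arrival in

$$A_a=\{(p,\theta)\in M_a:r\le\delta_R(a,p)\le r+4\rho\}.$$

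By (6), $A_a$ contains all of $M_a$ with $3\rho\le d(a,p)\le5\rho$. So $|A_a|\ge\rho$ by Lemma 1. Also $A_a$ lies over $Y_R(a)$, so the new parts have $d$-diameter at most $14\rho$. For $q$, take a terminal $D$-nearest to some member.

It remains to bound $\mathbb E\big[|A_a\triangle A_b|/|A_a\cup A_b|\big]$, and we may assume $\zeta\le\rho$. Elements of $M_a\triangle M_b$ contribute at most $\mu_{ab}(Y_R(a)\cup Y_R(b))/\rho$.

For an element $(p,\theta)$ of $M_a\cap M_b$, let $\delta^-\le\delta^+$ be the two values $\delta_R(a,p)$ and $\delta_R(b,p)$. The element lies in $A_a\triangle A_b$ only if

$$\delta^-\le r+4\rho<\delta^+\qquad\text{or}\qquad\delta^-<r\le\delta^+.$$

For the first case, let $F(s)=\rho+|\{2\rho\le\delta^-\le s\}|$, and take $s=r+4\rho$. These elements have measure at most $F(s)-F(s-\zeta)$, while $|A_a\cup A_b|\ge F(s)/2$. By (2), their expected contribution is $O(\lambda\zeta/\rho)$. The second case is the mirror image, using the nonincreasing function $\rho+|\{s\le\delta^+\le5\rho\}|$ at $s=r$. ∎

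### 4.5. The algorithm

We process scales in decreasing order. We start from a scale $R_{\max}\ge2^{20}\max_{a,b}D(a,b)$. Every $(L-1)$th scale, beginning with $R_{\max}$, is a *restart scale*. A *phase* consists of a restart scale and the $L-2$ scales that follow it. We stop at a restart scale $R_{\min}$ that is smaller than every positive distance between terminals.

The nodes not yet assigned to a tree vertex are divided into *groups*. Each group has a *list* of chains and a *spine*, which is a chain that has been copied into the tree as a path. Initially there is one group, whose spine is a single terminal.

The *fresh list* for a terminal $q$ at scale $R$ contains the one-point chain $q$, together with the following arcs. Consider each scale $R'\ge R$ in the phase of $R$. Consider each curve selected at scale $R'$ whose two anchors are within $D$-distance $3L^2R'$ of $q$. Include the arcs of this curve that have length at least $R$ and are within distance $R/2$ of $q$, unless there are more than $2K$ of them. By (4), a fresh list has $2^{O(\sqrt L)}$ members.

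At scale $R$, do the following.

1. Independently draw $\mathcal P_R$, a uniform $r\in[R,2R]$, and a uniform $\xi\in[1,2]$.
2. A node $a$ *retires* if $\tau(a)>2^{-22}\xi R$ or $R=R_{\min}$. It *leaves* its group if it retires, if $R$ is a restart scale, or if $\delta_R(a,p)>r$ for every point $p$ of its spine.
3. Nodes that leave the same group and lie in the same part of $\mathcal P_R$ form a new group. Create a hub for it at that part's terminal $q$, and join the hub to the nearest point of the old spine. Assign the retiring nodes to this hub and remove them.
4. The new group inherits the members of the old list that are within distance $R/2$ of $q$. If there are none, or if $R$ is a restart scale, it takes the fresh list instead.
5. Choose a uniformly random member of the new list as the new spine. Add a new copy of it to the tree, and join the hub to its nearest point.

Every node present at scale $R$ is active, either by the choice of $R_{\max}$ or because it did not retire at scale $2R$. By (6) and Lemma 4, each node starts scale $R$ within distance $5R$ of its spine. A spine in use at scale $R$ is a single point or comes from a scale $R'\le nR$, so it is a straight $\varepsilon$-chain with $\varepsilon\le R/n$. Terminals retire at $R_{\min}$, at hubs placed at their own locations. So the output is a hub tree.

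The algorithm runs in polynomial time. The number of scales is polynomial in the input size, and every chain has $O(Ln^2)$ points. All sets used are described by polynomially many intervals.

Two nodes in one group are *separated at scale $R$* if they end up in different groups, or if exactly one of them retires. Nodes that are never separated have $d_T=0$.

**Lemma 5.** *If $a,b$ are separated at scale $R$, then $d_T(a,b)=O(R+D(a,b))$.*

*Proof.* We claim that a node $a$ present at the start of scale $R$ is eventually assigned within tree distance $30R$ of a point $x$ of its current spine, with $d(a,x)\le6R$.

Suppose $a$ next leaves at scale $R_1\le R$. Its hub is joined to a spine point $x$ by an edge of length at most $5.25R_1$, and $d(a,x)\le5.5R_1$. If $a$ retires, the claim holds.

Otherwise the hub is joined to a point $y$ of the new spine, at distance at most $R_1/2$. By induction, $a$ is assigned within tree distance $15R_1$ of a point $x'$ of that spine with $d(a,x')\le3R_1$. Since $d(y,x')\le3.75R_1$, straightness bounds the tree distance from $y$ to $x'$ by $8R_1$. The total is less than $30R_1$, which proves the claim.

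Now apply the claim to $a$ and $b$, and use the straightness of their common spine. ∎

### 4.6. Busy scales

A node $a$ present at the start of scale $R$ is *busy* if any of the following holds:

- $R$ is a restart scale;
- $\tau(a)>2^{-23}R$;
- $a$ is at distance more than $R/2$ from its spine.

The second condition holds for at most three scales, since present nodes are active. If the third holds, then by (6) the node leaves at scale $R/8$ at the latest. So in any interval of scales within one phase, the number of busy scales of $a$ is $O(1+\text{the number of times }a\text{ leaves})$.

**Lemma 6.** *Fix a node $a$ and a scale $R^*$. Among the scales $R$ in the phase of $R^*$ with $100\,\sigma_{R^*}(a)\le R\le R^*$, the expected number at which $a$ is busy is $O(\lambda\sqrt L)$.*

*Proof.* We first bound the number of times $a$ leaves before it next receives a fresh list.

Suppose $a$ leaves at scale $R$ without retiring, and inherits its list. Its old spine is at distance more than $R$ from $a$, while every inherited chain is within $3R/4$. So the new list contains only chains strictly closer to $a$ than the old spine.

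Each spine is drawn uniformly from the current list. By induction on $k$, a list of size $k$ therefore leads to at most $1+\frac12+\dots+\frac1k$ draws in expectation. Hence, given any history, $a$ leaves an expected $O(\sqrt L)$ times before its next fresh list.

Next, choose a curve $Q$ selected at scale $R^*$ and a point $x\in S(Q)$ that attain $\sigma_{R^*}(a)$. Let $A_1,\dots,A_g$ be the arcs given by Lemma 2(c), so $g=O(\lambda)$. Let $I_l$ be the set of scales under consideration that satisfy

$$16g\max_{l'<l}\operatorname{len}(A_{l'})<R\le\operatorname{len}(A_l),$$

where an empty maximum is 0. Each $I_l$ is an interval of scales. Since $\operatorname{len}(A_g)\ge0.9R^*$, only $O(g\log(2g))$ of the scales under consideration lie in no $I_l$.

For $R\in I_l$,

$$d(a,A_l)\le R/100+R/n+R/8\le R/4.$$

So if $a$ leaves at scale $R$, the arc $A_l$ is within $R/2$ of its new hub $q$.

We claim that the fresh list for $q$ then contains $A_l$. The anchors of $Q$ are within $D$-distance $LR^*+2L^2R\le3L^2R^*$ of $q$, as required. Any arc of $Q$ that has length at least $R$ and is within $R/2$ of $q$ has at least $R/\varepsilon$ points at distance less than $2R$ from $x$. By Lemma 2(b), there are at most $2K$ such arcs. This proves the claim.

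Once $A_l$ is in the list of $a$, it survives step 4 for the rest of $I_l$. So $a$ receives at most one fresh list during $I_l$, and it leaves an expected $O(\sqrt L)$ times there. Summing over $l$ completes the proof. ∎

### 4.7. Proof of Theorem 1

Fix $a,b$ and write $D=D(a,b)$. By Lemma 5,

$$\mathbb E\,d_T(a,b)\le O(D)+O(1)\sum_{R>2^{23}D}R\cdot\Pr[a,b\text{ are separated at scale }R].$$

At such a scale, separation requires one of the two nodes to leave. Since $d(a,b)$ and $|\tau(a)-\tau(b)|$ are at most $D$, both nodes must then be busy. Whether they are busy is determined before the random choices of scale $R$.

Given the past, separation can happen in three ways.

- The threshold $\xi$ treats the nodes differently. This has probability $O(D/R)$, and it is possible at only $O(1)$ scales.
- The threshold $r$ treats them differently. By (6), this has probability at most $\zeta_R(a,b)/R$.
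- The partition $\mathcal P_R$ separates them. This is bounded by Lemma 4.

Each point lies in $Y_R(a)\cup Y_R(b)$ for $O(1)$ scales, so these terms total $O(D)$. Moreover $\zeta_R(a,b)\le2^{22}w_{R/1024}(a,b)$, and $w_\eta(a,b)$ differs from $z_\eta(a,b)$ at only $O(1)$ scales $\eta$. Writing $\eta=R/1024$, we obtain

$$\mathbb E\,d_T(a,b)\le O(\lambda D)+O(\lambda)\sum_{100D<\eta\le n^2D}z_\eta(a,b)\,\Pr[a\text{ and }b\text{ are busy at scale }1024\eta].\tag{7}$$

The sum runs over $O(L)$ scales, which meet $O(1)$ phases. The terms $D/L$ in $z_\eta$ contribute $O(D)$ to it. By (3), the terms for crowded nodes contribute $O(\lambda\sqrt L\,D)$.

It remains to bound the measure term of $y_\eta(a,b)$; that of $y_\eta(b,a)$ is symmetric. Fix a point $p$, and let $t=d(a,p)$. It is counted at only $O(1)$ scales with $\eta\le3t$, because it must also satisfy $t\le2\eta$. If it is counted at a scale $\eta>3t$, then $\sigma_\eta(a)\le3t$.

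In each phase, let $R^*$ be the largest scale $\eta>3t$ at which $p$ is counted. Consider all such scales $\eta$ in that phase. For all but ten of them, $1024\eta$ lies in the same phase and satisfies

$$100\,\sigma_{R^*}(a)\le1024\eta\le R^*.$$

By Lemma 6, the probabilities that multiply $p$ in (7) sum to $O(\lambda\sqrt L)$. Integrating over $p$ with respect to $\mu_{ab}$ gives $O(\lambda\sqrt L\,D)$.

Hence $\mathbb E\,d_T(a,b)=O(\lambda^2\sqrt L)\,D$, which is (1) with $\alpha=O(\sqrt{\log n}\,(\log\log n)^2)$. ∎

## 5. Oblivious routing and tree embeddings

Take $G=H$, connected and with every node a terminal. Consider a hub tree $T$ whose edges are realized by paths of $H$. Send $u(ab)$ units along the walk of each edge $ab$, and let $\operatorname{load}_T(e)$ be the resulting load on $e$. A distribution over trees has *congestion* $\gamma$ if $\mathbb E\operatorname{load}_T(e)\le\gamma\,u(e)$ for every $e$. Such a distribution gives a $\gamma$-competitive oblivious routing [22]. We obtain an approximate converse.

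**Corollary 1.** *If an undirected capacitated graph on $n$ nodes has a $\beta$-competitive oblivious routing, then it has a distribution over trees with congestion $O(\beta\sqrt{\log n}\,(\log\log n)^2)$.*

*Proof.* The given routing carries every demand in $\mathcal U_H$ within capacities $\beta u$. So $\mathrm{OPT}_{\mathrm{MP}}\le\beta\,c\cdot u$ for every positive cost vector $c$. By (1), some tree has $c\cdot\operatorname{load}_T\le\alpha\beta\,c\cdot u$, where $\alpha$ is the ratio of Theorem 1.

Suppose no distribution has congestion $2\alpha\beta$. A separating hyperplane then gives a nonzero $c\ge0$ with $c\cdot\operatorname{load}_T\ge2\alpha\beta\,c\cdot u$ for all $T$. Increasing every coordinate of $c$ slightly gives a contradiction. ∎

## 6. Conclusion

For undirected $H$-topes, the worst-case gap between hierarchical hubbing and optimal oblivious routing lies between $\Omega(\log\log n)$ and $O(\sqrt{\log n}\,(\log\log n)^2)$. We do not know its true order when the aspect ratio is unrestricted. By Theorem 3, a constant factor approximation for all $H$ would have to use other routings, perhaps like the parity routing of §2. The questions of Olver and Shepherd about directed $H$ are not addressed by our methods.
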